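# Learning Distributions from Random Walks on Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the hidden centers problem, a random walk with known transition probabilities and a known length distribution starts at one of $k$ unknown nodes, and the learner sees only where it ends. On general graphs, the number of samples needed to learn the output distribution grows with the number of nodes. We characterize the graph classes on which it does not.

If the graph has no $K_h$ minor, then $k\log(2k)\cdot\mathrm{poly}(h,\kappa,1/\epsilon)$ samples suffice for $L_1$ error $\epsilon$, for arbitrary directed transition probabilities. Here $\kappa$ measures the roughness of the length distribution. It is at most 3 for geometric lengths and for lengths uniform on $\{0,\dots,l\}$ or $\{l,\dots,2l\}$, and it is $2l+2$ for the fixed length $l$. No such bound holds on a class that has every clique as a minor. For the simple random walk of length $l$ on a $K_h$-minor-free graph of degree at most $d$, the bound improves to $O(k(\log(dl)+h^2\log^3(kh/\epsilon))/\epsilon^2)$. Both results have versions that run in time polynomial in the size of the graph and use polynomially more samples.

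## 1 INTRODUCTION

Ergün, Ravi Kumar and Rubinfeld [10] proposed learning distributions that are generated by random walks, in the framework of Kearns *et al.* [14]. In their *hidden centers problem*, the graph, the transition probabilities and the length distribution are known. The distribution of the starting node is unknown, but it has at most $k$ nodes in its support. They sought learners whose cost is governed by $k$ rather than by the number $N$ of nodes. Their set cover algorithm examines about $d^l$ candidate centers per sample, for degree $d$ and length $l$, and gives a coarse approximation. Their linear algebra algorithm reaches any accuracy, but its sample size depends on a condition number and on $N$ or $d^l$.

Condition numbers are now known to be unnecessary. The minimum distance estimate [9] learns from $O(k\log(N/\epsilon)/\epsilon^2)$ samples on every graph, and greedy methods find sparse mixtures in polynomial time [3, 18]. The factor $\log N$ remains, and in general it is needed. To our knowledge, no bound free of both $N$ and the walk length was known, even for planar graphs.

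We show that this factor is controlled by the largest clique minor.

- On $K_h$-minor-free graphs, the sample size depends only on $k$, $h$, the accuracy, the confidence and the roughness $\kappa$ of the length distribution (Theorem 7). The degrees and the transition probabilities play no role.
- For lengths with $\kappa\le3$, a graph class admits a sample bound independent of the graph and its transition probabilities *if and only if* it excludes a minor (Corollary 10).
- For a fixed length $l$, some dependence on $l$ is unavoidable. On minor-free graphs it is polynomial for directed walks, but only logarithmic for reversible walks whose stationary probabilities are within a factor $\mathrm{poly}(l)$ of each other (Theorems 8 and 9).

The closest earlier results concern shortest paths. Chepoi, Estellon and Vaxès [8] proved that balls in a $K_h$-minor-free graph have VC dimension at most $h-1$; see [5, 13, 17] for extensions. Our Lemma 14 adapts their way of building a minor. That argument detects only large ratios between probabilities, while learning to accuracy $\epsilon$ requires control of ratios near 1.

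Our main new tool is therefore a decomposition (Theorem 17). In a minor-free graph, two independent walks with comparable output distributions meet with noticeable probability. We prove this by the crossing argument of Biswal, Lee and Rao [4]. We then show that at some meeting point a walk has forgotten where it began and has not yet decided where it will end. The walks through such a node contribute a bounded matrix of low rank. Removing these contributions one after another leaves almost nothing.

Random walks on minor-free graphs have also been used for property testing [16], where the degree is bounded and the starting node is typical. Here the starting nodes are arbitrary.

Our results have three limits. We learn the output distribution, since the centers themselves need not be identifiable. Our efficient algorithms take time polynomial in $N$, not in $\log N$. The polynomial in Theorem 7 has large degree, which we have not tried to reduce.

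### 1.1 APPLICATIONS

**Personalized PageRank.** A walk of geometric length outputs a sample from a personalized PageRank vector. On a planar network, any such vector with $k$ seeds can be learned from $k\log(2k)\cdot\mathrm{poly}(1/\epsilon)$ samples. The restart probability, edge directions and edge weights are arbitrary but known.

**Classification Hierarchies.** One application in [10] is a walk down an acyclic graph of classes and subclasses. If the walk runs until it reaches a sink, its length may be taken uniform on $\{N,\dots,2N\}$, with loops at the sinks. So for a minor-free hierarchy the sample size depends on neither its size nor its depth.

**Locating a Source.** Consider the simple random walk of length $l$ from a single center, on a $K_h$-minor-free graph of degree at most $d$. With probability $0.9$, a sample of size $O(h^2\log^2h)$ confines the center to a list of $\mathrm{poly}(h,d,l)$ nodes (Theorems 12 and 16). The candidate list of [10] can have size $d^l$, even on a tree.

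## 2 PRELIMINARIES

Throughout, $G$ is a finite undirected graph on a node set $V$ of size $N$. We take $h\ge3$ and $0<\epsilon,\delta\le1/2$. For a vector or matrix, $\|\cdot\|$ is the sum of the absolute values of its entries. We write $|\rho|$ for the mass of a measure $\rho$. Two walks *meet* if they share a node, possibly at different times. All implied constants and polynomials are absolute.

**Fact 1** *Let $B_1,\dots,B_h$ be pairwise disjoint connected node sets. Let $C_{ab}$, for $a<b$, be pairwise disjoint connected node sets such that $C_{ab}$ intersects $B_a$ and $B_b$ but no other $B_c$. Then $G$ has a $K_h$ minor.*

To see this, take a shortest path from $B_a$ to $B_b$ inside each $C_{ab}$.

**Fact 2** ([15, 20]) *There is $A=O(h^2\sqrt{\log h})$, with $A\ge1$, such that every graph with $n$ nodes and no $K_{h^2}$ minor has at most $An$ edges.*

A *partial function* takes the value 0 or 1 at each point, or is undefined there. A family of partial functions *shatters* $Y$ if every map $Y\to\{0,1\}$ is the restriction of a member.

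**Fact 3** ([1]) *If a family of partial functions on $n\ge2$ points shatters no set of size $r$, then there is a family of $n^{O(r\log n)}$ total functions that contains an extension of every member.*

**Fact 4** ([9]) *Given $M$ distributions and $O(\log(M/\delta)/\epsilon^2)$ samples from $D$, one can select, with probability $1-\delta$, a distribution whose distance to $D$ is at most three times the smallest such distance, plus $\epsilon/2$.*

For even $n$, $\epsilon\le1/200$ and $s\in\{\pm1\}^{n/2}$, let $p_s$ be the distribution on $[n]$ that gives the symbols $2j-1$ and $2j$ the probabilities $(1\pm100\epsilon s_j)/n$. The next fact is the standard consequence of Assouad's lemma [9].

**Fact 5** *Estimating $p_s$ to within $8\epsilon$ with probability $0.6$, for every $s$, requires $\Omega(n/\epsilon^2)$ samples.*

## 3 THE RANDOM WALK MODEL

**Distributions Generated by Random Walks.** A *transition matrix on $G$* is a row-stochastic matrix $P$ such that $P(u,v)>0$ only if $uv$ is an edge or $u=v$. It need not be reversible. Let $L$ be a distribution on the nonnegative integers with finite mean, and put $\bar l=1+\mathbb E[L]$. For a node $u$ and a distribution $K$ on nodes, let

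$$\mu_u=\sum_tL(t)P^t(u,\cdot),\qquad \mu_K=\sum_uK(u)\mu_u .$$

Thus $\mu_K$ is the distribution called $\mathrm{rw}(P,L,K)$ in [10].

**Definition 6** *The* roughness *of $L$ is $\kappa=\bar l\,\sum_{t\in\mathbb Z}|L(t)-L(t-1)|$.*

Geometric lengths have $\kappa=2$. Lengths uniform on $\{0,\dots,l\}$ or $\{l,\dots,2l\}$ have $\kappa\le3$. The fixed length $l$ has $\kappa=2l+2$. Markov's inequality gives $\max_tL(t)\ge1/(4\bar l)$, so $\kappa\ge1/2$ always.

**The Learning Model.** The learner knows $P$, $L$ and $k$. It receives independent samples from $D=\mu_K$, where $K$ has at most $k$ *centers* in its support. With probability $1-\delta$ it must output a distribution within $\epsilon$ of $D$. Our learners output a distribution $\mu_{\hat K}$, which yields both a generator and an evaluator. Running time counts arithmetic operations, with the table of values $\mu_u(y)$ given.

**Theorem 7** *Let $G$ have no $K_h$ minor, and let $P$ and $L$ be arbitrary.*

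*(a) The hidden centers problem can be solved from $k\log(2k/\delta)\cdot\mathrm{poly}(h,\kappa,1/\epsilon)$ samples, with a hypothesis that has at most $k$ centers.*

*(b) It can be solved from $m=\mathrm{poly}(k,h,\kappa,1/\epsilon)\log(1/\delta)$ samples in time $\mathrm{poly}(N,m)$, with a hypothesis that has $\mathrm{poly}(k/\epsilon)$ centers.*

Call $P$ *$d$-balanced* if there is a vector $\sigma$ with $\sigma P=\sigma$ and all entries in $[1,d]$. The simple random walk on a graph with degrees between 1 and $d$ is $d$-balanced.

**Theorem 8** *Let $G$ have no $K_h$ minor, let $P$ be $d$-balanced, and let $L$ be arbitrary.*

*(a) The hidden centers problem can be solved from*

$$O\Big(\frac k{\epsilon^2}\Big(\log(d\bar l)+h^2\log^3\frac{kh}{\epsilon\delta}\Big)\Big)$$

*samples, with a hypothesis that has at most $k$ centers.*

*(b) It can be solved from $m=\mathrm{poly}(k,h,1/\epsilon)\log(d\bar l/\delta)$ samples in time $\mathrm{poly}(N,m)$, with a hypothesis that has $\mathrm{poly}(k/\epsilon)$ centers.*

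Both theorems are proved in Section 7.

**The Geometric Walk.** The proofs compare the given walk with a memoryless one. For a parameter $0<\eta\le1/4$, put

$$t^*=\lceil\bar l/\eta\rceil,\qquad\theta=\frac1{2t^*},\qquad\gamma(t)=\theta(1-\theta)^t,\qquad g_u=\sum_t\gamma(t)P^t(u,\cdot).$$

The *geometric walk* stops with probability $\theta$ before each step. Started at $u$, its last node has distribution $g_u$. We will use

$$\Pr[L>t^*]\le\eta,\qquad 1/\theta\le4\bar l/\eta,\qquad \theta/2\le\gamma(t)\le\theta\ \text{ for }t\le t^*. \tag{1}$$

## 4 LOWER BOUNDS

We first show that the parameters in Theorems 7 and 8 are needed.

**Theorem 9** *Let $\epsilon\le1/200$ and $\delta=1/3$. The following bounds hold for all learners.*

*(a) If $G$ has a $K_H$ minor with $H\ge8$, then for some $P$ on $G$, with $L$ uniform on $\{N,\dots,2N\}$ and $k=1$, the learner needs $\Omega(\log H/\epsilon^2)$ samples.*

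*(b) For every $h\ge4$, some $K_h$-minor-free instance with $\kappa\le3$ needs $\Omega(kh/\epsilon^2)$ samples.*

*(c) For every fixed length $l\ge3$, some planar instance needs $\Omega(kl/\epsilon^2)$ samples.*

*(d) For every sufficiently large fixed length $l\ge(k/\epsilon)^3$, some planar instance with a reversible, $2l^6$-balanced $P$ needs $\Omega(k\log l/\epsilon^2)$ samples.*

Part (d) matches Theorem 8(a) once $\log l\ge\log^3(k/\epsilon)$. Part (a) and Theorem 7 give the characterization.

**Corollary 10** *A class of graphs admits a sample bound that depends only on $k,\epsilon,\delta$, valid for all transition matrices on its members and all $L$ with $\kappa\le3$, if and only if it excludes some $K_h$ as a minor.*

**Lemma 11** *Let $\Phi$ be a stochastic matrix from $[n]$ to $V$ with $\|x\Phi\|\ge\|x\|/2$ for all $x\in\mathbb R^n$. Suppose that for each $s$ some node $u_s$ satisfies $\|\mu_{u_s}-p_s\Phi\|\le\epsilon^2/(10kn)$. Then learning with $k$ centers on $k$ disjoint copies of the graph requires $\Omega(kn/\epsilon^2)$ samples.*

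**Proof.** Put weight $1/k$ on one node $u_s$ in each copy. Concatenating the $k$ sign vectors gives a distribution $p$ as in Fact 5, on $kn$ symbols. Let $\Phi$ act on each copy.

Suppose a learner uses at most $kn/\epsilon^2$ samples. Feed it samples of $p\Phi$, which we can generate from samples of $p$. This changes the law of its input by at most $0.05$ in total variation. So with probability $0.6$ its output is within $2\epsilon$ of $p\Phi$. The member $p'$ of the family for which $p'\Phi$ is nearest to the output then has $\|p'-p\|\le8\epsilon$. Now apply Fact 5. □

**Proof** (of Theorem 9)**.** (a) Let $n=2\lfloor\log_2(H/2)\rfloor$, so that $n+2^{n/2}\le H$. Assign one branch set of the minor to each symbol $j$ and one to each sign vector $s$.

In the set of $j$, direct a spanning tree toward an absorbing node $y_j$. In the set of $s$, direct a spanning tree away from a node $u_s$, and add one exit edge to the set of each symbol. At each node of this tree, choose the next edge in proportion to the $p_s$-mass of the exits that it leads to. Make all remaining nodes absorbing. The walk from $u_s$ is absorbed within $N$ steps, at $y_j$ with probability $p_s(j)$. So Lemma 11 applies.

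(b) Let $n$ be the largest even number at most $h-2$. Join every $u_s$ to absorbing nodes $y_1,\dots,y_n$, with $P(u_s,y_j)=p_s(j)$. This complete bipartite graph has no $K_{n+2}$ minor. Take $L$ uniform on $\{1,2\}$.

(c) Let $n$ be the largest even number at most $l-1$. Give each $u_s$ its own directed path $z_{s,n}\to\dots\to z_{s,1}\to o_0$, and put $P(u_s,z_{s,j})=p_s(j)$. From the common node $o_0$, continue along a directed path $o_0\to o_1\to\dots\to o_l$, with $o_l$ absorbing. The graph is outerplanar, and $\mu_{u_s}(o_{l-j-1})=p_s(j)$.

(d) Let $n$ be the largest even number with $100^n\le\sqrt l$. Join $u_s$ to nodes $z_{s,j}$ by edges of weight $p_s(j)$. Give $z_{s,j}$ a loop of weight $(100^j-1)l^2$, and an edge of weight $l^2$ to a common node $o$. Make $o$ the root of a complete $l^6$-ary tree of depth $l$ with unit weights. The graph is planar. The walk that chooses edges in proportion to their weights is reversible, and the weighted degrees lie in $[1,2l^6]$.

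At each step, the probability of moving back (from $z_{s,j}$ to $u_s$, from $o$ to some $z$, or up the tree) is at most $l^{-2}$. Without such moves, the walk draws $j$ from $p_s$, reaches $o$ after a further geometric time $\tau$ of mean $100^j$, and then descends the tree. Also $\Pr[\tau>l-1]\le1/l$ for large $l$.

Let $\Phi$ map $j$ to a uniformly random tree node of depth $\max(l-1-\tau,0)$. Then $\|\mu_{u_s}-p_s\Phi\|\le4/l\le\epsilon^2/(10kn)$. With probability at least $0.8$ we have $100^j/10<\tau\le10\cdot100^j$. These ranges are disjoint and can be read from the depth. Hence $\|x\Phi\|\ge0.6\|x\|$, and Lemma 11 applies. □

## 5 HIDDEN CENTERS VIA AN ENVELOPE

From now on $G$ has no $K_h$ minor. In this section we use a few samples to find a measure $\rho$ of bounded mass that dominates $g_u$ almost wherever the target puts weight, for any given node $u$. We call $\rho$ an *envelope*.

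**Algorithm.** The input is a sample and a parameter $0<\beta\le1/2$. Using Lemma 13, find a set $S$ of at most $T=\lceil8/\beta^2\rceil$ nodes such that, for every node $u$, the inequality $g_u(y)>\max_{v\in S}g_v(y)$ holds for at most a $\beta$ fraction of the sample points $y$. Return

$$\rho=\lambda\sum_{v\in S}g_v,\qquad\text{where }\lambda=10h^4.$$

**Theorem 12** *The envelope always has mass $O(h^4/\beta^2)$. Fix any node $u$ and any distribution $D$ on $V$. Given $O(\beta^{-4}h^2\log^2(h/\beta)+\beta^{-2}\log(1/\delta))$ samples from $D$, with probability $1-\delta$ it satisfies*

$$D\{y:g_u(y)>\rho(y)\}\le2\beta .$$

The first lemma is a weak form of the stable committee theorem of Jiang, Munagala and Wang [12], which builds on the stable lotteries of [7]. We include their argument in the form we need.

**Lemma 13** *Given real functions $f_v$ for $v\in U$ and points $y_1,\dots,y_m$, one can find, deterministically and in time $\mathrm{poly}(|U|,m,1/\beta)$, a set $S\subseteq U$ of size at most $T$ with the following property. For every $u\in U$, we have $f_u(y_j)>\max_{v\in S}f_v(y_j)$ for at most $\beta m$ indices $j$.*

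**Proof.** Let $e(S,u)$ be the fraction of such indices. If $u$ and the $T$ members of $S$ are drawn independently from one distribution $p$, then symmetry gives $\mathbb E[e(S,u)]\le1/(T+1)$. The method of conditional expectations finds an $S$ with $\mathbb E_{u\sim p}[e(S,u)]\le\beta^2/8$.

Run multiplicative weights [11] over $u$ against these responses. After $O(\beta^{-4}\log(2|U|))$ rounds we have sets $S_t$ such that, for every $u$, the average of $e(S_t,u)$ over $t$ is at most $\beta^2/4$.

Put $X_{tj}=\max_{v\in S_t}f_v(y_j)$. Let $q_j$ be the least number such that $X_{tj}\le q_j$ for at least a $\beta/2$ fraction of the rounds. For any $u$, the bound on the average shows that $f_u(y_j)>q_j$ for at most $\beta m/2$ indices. By averaging, some round $t$ has $X_{tj}<q_j$ for at most $\beta m/2$ indices. Return that $S_t$. □

Fix $u$. For each node $v$, define a partial function $c_v$ on $V$. It is 1 where $g_v\ge g_u$, it is 0 where $\lambda g_v<g_u$, and it is undefined elsewhere.

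**Lemma 14** *The functions $c_v$ shatter no set of $h^2$ nodes.*

**Proof.** Suppose that nodes $y_j$, indexed by $j\in[h]^2$, are shattered. Then $g_u(y_j)>0$, and we put $f_j(z)=g_z(y_j)/g_u(y_j)$. For each two-element index set $J$, there is a node $v_J$ with $f_j(v_J)\ge1$ for $j\in J$ and $f_j(v_J)<1/\lambda$ for $j\notin J$. For $j\in J$, let $\omega_{J,j}$ be the geometric walk from $v_J$ conditioned to end at $y_j$. Take these walks to be independent.

Let $J$ and $J'$ be disjoint, with $j\in J$ and $j'\in J'$. Let $Z$ be the first node of the set $\{f_{j'}\ge f_j\}$ that the unconditioned walk from $v_J$ visits. By the Markov property, $\omega_{J,j}$ visits this set with probability

$$\frac{\mathbb E[f_j(Z);\,Z\text{ exists}]}{f_j(v_J)}\le\frac{\mathbb E[f_{j'}(Z);\,Z\text{ exists}]}{f_j(v_J)}\le\frac{f_{j'}(v_J)}{f_j(v_J)}<\frac1\lambda .$$

Likewise, $\omega_{J',j'}$ visits $\{f_j\ge f_{j'}\}$ with probability less than $1/\lambda$. Every node lies in one of these two sets. So the two walks meet with probability less than $2/\lambda$.

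Use the index sets $\{(a,a),(a,b)\}$ for $a\ne b$, and $\{(a,b),(b,a)\}$ for $a<b$. They give fewer than $3h^2$ walks. Since $9h^4/\lambda<1$, there is an outcome in which no two walks with disjoint index sets meet.

Let $B_a$ be the union of the walks for the sets $\{(a,a),(a,b)\}$, over all $b\neq a$. Let $C_{ab}$ be the union of the two walks for $\{(a,b),(b,a)\}$. These sets satisfy Fact 1, a contradiction. □

**Proof** (of Theorem 12)**.** The mass is at most $\lambda T$. For a set $S$, let $Z_S$ be the set of nodes where $c_v=0$ for all $v\in S$. Let $Z'_S$ be the set where no $v\in S$ has $c_v=1$. For the set $S$ that the algorithm chooses, $\{g_u>\rho\}\subseteq Z_S$, and $Z'_S$ has frequency at most $\beta$ in the sample.

It remains to bound the probability that, for some $S$ of size at most $T$, $D(Z_S)$ exceeds the frequency of $Z'_S$ by more than $\beta$. Let $m$ be the sample size, and draw a second sample of that size. By Chebyshev's inequality, this probability is at most twice the probability that, for some $S$, the frequency of $Z_S$ in the second sample exceeds that of $Z'_S$ in the first by more than $\beta/2$.

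Condition on the $2m$ points, and extend the $c_v$ on them by Fact 3 and Lemma 14. The common zero set of the extensions for $v\in S$ lies between $Z_S$ and $Z'_S$. There are $\exp(O(Th^2\log^2m))$ such sets. Swap corresponding points of the two samples at random. By Hoeffding's inequality, each set shows a gap of $\beta/2$ with probability at most $\exp(-m\beta^2/8)$. A union bound completes the proof. □

## 6 COUNTING THE CENTERS UNDER AN ENVELOPE

In this section $\rho$ is any measure of mass at most $R$, where $R\ge1$. A node $u$ is *covered* if

$$\mu_u\{y:g_u(y)>\rho(y)\}\le\eta .$$

We show that the covered nodes have few essentially different output distributions.

Let $E=\{(u,y):g_u(y)\le\rho(y)\}$. For a measure $Q$ on walks, write $Q(u,y)$ for the mass of the walks from $u$ to $y$. Write $Q(E)$ for the sum of these masses over $E$. The next lemma uses the sampling argument of [4].

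**Lemma 15** *Let $\pi$ be a distribution on $V$, and let $Q$ be a measure on walks in $G$ with $|Q|\le1$. Suppose that $Q(u,y)\le\pi(u)\rho(y)$ on $E$, and that $Q(E)\ge q>0$. Then two independent walks from $Q/|Q|$ meet with probability at least $q^3/(25A^2R)$.*

**Proof.** Let $Q'$ be the restriction of $Q$ to walks with endpoints in $E$, divided by $R$. Its mass $q'$ is at least $q/R$, and $Q'(u,y)\le\pi(u)r(y)$ for some distribution $r$. Let $c'$ be the probability that two independent walks from $Q'/q'$ meet. Two walks from $Q/|Q|$ both have endpoints in $E$ with probability at least $q^2$. So it suffices to prove $c'\ge q'/(25A^2)$.

Put $n=\lceil4A/q'\rceil$. Draw $u_1,\dots,u_n$ from $\pi$ and $y_1,\dots,y_n$ from $r$, independently. Form a bipartite graph on $2n$ nodes that contains the edge $ij$ with probability $Q'(u_i,y_j)/(\pi(u_i)r(y_j))$. Label each edge with a walk drawn from $Q'$ conditioned on the endpoints $u_i,y_j$.

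The expected number of edges is $q'n^2$. Call two edges a *conflict* if they have no common endpoint but their walks meet. The expected number of conflicts is at most $c'q'^2n^4/2$. Delete one edge from each conflict, and call the result $H$.

We claim that $H$ has no $K_{h^2}$ minor. Suppose it had one, with branch sets $X_{ab}$ for $a,b\in[h]$. Let $B_a$ be the union of the walks on the edges inside $\bigcup_bX_{ab}$. For $a<b$, let $C_{ab}$ be the walk on one edge between $X_{ab}$ and $X_{ba}$. Since $H$ has no conflicts, these sets satisfy Fact 1, which is impossible.

Fact 2 now gives $q'n^2-c'q'^2n^4/2\le2An\le q'n^2/2$. Hence $c'\ge1/(q'n^2)\ge q'/(25A^2)$. □

### 6.1 BALANCED WALKS

**Theorem 16** *If $P$ is $d$-balanced and $\eta=1/4$, then $O(A^2Rd\,\bar l^{\,5})$ nodes are covered.*

**Proof.** Let $U$ be the set of covered nodes, which we may assume is nonempty. Let $Q$ be the law of the geometric walk from a uniformly random node of $U$.

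For $u\in U$, the original walk from $u$ has length at most $t^*$ and ends in $\{g_u\le\rho\}$ with probability at least $1/2$. By (1), $\gamma(t)\ge(\theta/2)L(t)$ for $t\le t^*$. So $Q(E)\ge\theta/4$. By Lemma 15, two independent walks from $Q$ meet with probability at least $\theta^3/(1600A^2R)$.

Let $\nu$ be the average of $g_u$ over $U$. A walk from $Q$ visits $z$ an expected $\nu(z)/\theta$ times. Since $\sum_u\sigma(u)g_u(z)=\sigma(z)$, we have $\nu(z)\le d/|U|$. So the meeting probability is at most $\sum_z\nu(z)^2/\theta^2\le d/(\theta^2|U|)$. Comparing the two bounds gives $|U|\le1600A^2Rd/\theta^5$. □

### 6.2 ARBITRARY WALKS

For general $P$ the number of covered nodes is unbounded. We show instead that their output distributions lie, on average, near a subspace of bounded dimension.

**Theorem 17** *For every distribution $\pi$ on $V$, there is a linear subspace $\mathcal V\subseteq\mathbb R^V$ of dimension $\mathrm{poly}(h,\kappa,R,1/\eta)$ such that*

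$$\sum_u\pi(u)\min_{f\in\mathcal V}\|\mu_u-f\|\ \le\ 7\eta+\sum_u\pi(u)\,\mu_u\{g_u>\rho\}.$$

**Corollary 18** *If $U$ is a set of covered nodes whose distributions $\mu_u$ have pairwise distances greater than $40\eta$, then $\log|U|\le\mathrm{poly}(h,\kappa,R,1/\eta)$.*

**Proof.** Apply Theorem 17 with $\pi$ uniform on $U$. At least half of the $\mu_u$ are within $16\eta$ of $\mathcal V$. Their approximations have norm at most 5 and are more than $8\eta$ apart. Comparing volumes in $\mathcal V$ gives $|U|\le2(2/\eta)^{\dim\mathcal V}$. □

We now set up the proof of Theorem 17.

**Reweighting by Length.** Let $Q$ be the law of the geometric walk started from $\pi$, and let $\nu$ be the law of its last node. Put $w(t)=L(t)/\gamma(t)$ for $t\le t^*$, and $w(t)=0$ for $t>t^*$. By (1), $1/\gamma$ increases from $1/\theta$ to at most $2/\theta$ on $[0,t^*]$. Both the maximum and the total variation of the truncated $L$ are at most $\kappa/\bar l$. Therefore

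$$\sum_{t\ge0}|w(t)-w(t+1)|\le\frac{3\kappa}{\bar l\theta}\le W,\qquad\text{where }W=\frac{12\kappa}\eta. \tag{2}$$

In particular $0\le w\le W$. For a measure $Q'$ on walks, define the matrix

$$F(Q')(u,y)=\sum_{\omega\text{ from }u\text{ to }y}w(\text{length of }\omega)\,Q'(\omega).$$

Row $u$ of $F(Q)$ is at most $\pi(u)\mu_u$ entrywise, and is within $\eta\pi(u)$ of it in norm. Set

$$\xi=\frac\eta W,\qquad c=\frac{\xi^3}{25A^2R},\qquad\Lambda=\frac3{c\xi^2}.$$

**Pieces.** For $x\in[0,1]^V$ and a walk $\omega=(z_0,\dots,z_t)$, let

$$Q_x(\omega)=Q(\omega)\prod_{i=0}^tx(z_i).$$

Let $n_z(\omega)$ be the number of visits of $\omega$ to $z$. Suppose the walks that visit $z$ have positive mass under $Q_x$. The *piece* $Q_{x,z}$ is then the probability distribution proportional to $n_z(\omega)Q_x(\omega)$.

Draw a walk from $Q_{x,z}$, and cut it at a uniformly random visit to $z$. Since $Q_x$ is a product along the walk, the two parts are independent. Let $\phi_z$ and $\psi_z$ be the laws of the first and last nodes under $Q_{x,z}$. The product form also shows the following about a walk drawn from $Q_x/|Q_x|$:

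- Given any initial segment that ends at $z$, the last node has law $\psi_z$.
- Given any final segment that starts at $z$, the first node has law $\phi_z$.

Call the piece *good* if

$$\|(\phi_z-\Lambda\pi)_+\|<\xi\qquad\text{and}\qquad\|(\psi_z-\Lambda\nu)_+\|<\xi .$$

**Lemma 19** *If $Q_x(E)\ge\xi$, then $Q_{x,z}$ is good for some $z$.*

**Proof.** Let $\omega$ and $\omega'$ be independent walks from $Q_x/|Q_x|$. On $E$ we have $Q_x(u,y)\le\pi(u)g_u(y)\le\pi(u)\rho(y)$. So by Lemma 15 they meet with probability at least $c$.

Let $\psi$ be the law of the last node of $\omega$. Since $|Q_x|\ge\xi$, we have $\psi\le\nu/\xi$. Put $\Lambda_0=\xi\Lambda$, and define

$$B_y=\{z:\psi_z(y)>\Lambda_0\psi(y)\}.$$

Conditioning on the first visit to $B_y$ gives $\psi(y)\ge\Pr[\omega\text{ visits }B_y]\cdot\Lambda_0\psi(y)$. Thus $\omega$ visits $B_y$ with probability at most $1/\Lambda_0$ whenever $\psi(y)>0$.

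Call $z$ *late* if $\psi_z\{y:z\in B_y\}\ge\xi$. A node that is not late satisfies $\|(\psi_z-\Lambda\nu)_+\|<\xi$.

Condition on $\omega$, and follow $\omega'$ until it first reaches a late node $z$ that lies on $\omega$. If this happens, then with conditional probability at least $\xi$ the last node $y'$ of $\omega'$ satisfies $z\in B_{y'}$. In that case $\omega$ visits $B_{y'}$. But $y'$ is independent of $\omega$, so

$$\xi\cdot\Pr[\omega\text{ and }\omega'\text{ share a late node}]\le\Pr[\omega\text{ visits }B_{y'}]\le\frac1{\Lambda_0}.$$

Hence the walks share a late node with probability at most $1/(\xi\Lambda_0)=c/3$.

Now read both walks backwards, with first nodes in place of last nodes. The same argument shows that they share a node with $\|(\phi_z-\Lambda\pi)_+\|\ge\xi$ with probability at most $c/3$. Since they meet with probability at least $c$, some visited node is of neither kind. Its piece is good. □

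**Lemma 20** *If $Q_{x,z}$ is good, then $F(Q_{x,z})$ is within $3\eta$ of a matrix of rank at most $3/\xi$ whose entry at $(u,y)$ lies in $[0,W\Lambda^2\pi(u)\nu(y)]$.*

**Proof.** Let $t_1$ and $t_2$ be the lengths of the two independent parts. Greedily partition the nonnegative integers into intervals, each of which is a single point or contains $t_1$ with probability at most $\xi$. Any two consecutive intervals together have probability more than $\xi$, so there are at most $3/\xi$ of them. Let $\bar t_1$ be the left end of the interval that contains $t_1$.

For fixed $s$ and $t_2$, the event $\bar t_1+t_2\le s<t_1+t_2$ has probability at most $\xi$. Writing $w(t)=\sum_{s\ge t}(w(s)-w(s+1))$ and using (2), we get

$$\mathbb E\,|w(t_1+t_2)-w(\bar t_1+t_2)|\le\xi W=\eta .$$

So replacing $t_1$ by $\bar t_1$ in the definition of $F(Q_{x,z})$ changes it by at most $\eta$. By independence, each interval now contributes a matrix of rank at most one. The entry at $(u,y)$ lies in $[0,W\phi_z(u)\psi_z(y)]$.

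Finally, multiply each nonzero row $u$ by $\min(1,\Lambda\pi(u)/\phi_z(u))$ and each nonzero column $y$ by $\min(1,\Lambda\nu(y)/\psi_z(y))$. This does not increase the rank. As the piece is good, it changes the matrix by at most $2\xi W=2\eta$. □

**Proof** (of Theorem 17)**.** Let $\mathcal C$ be the closed convex hull of the zero matrix and the matrices $F(Q_{x,z})$ of all good pieces. It is compact. The measures $Q_x$ and $n_zQ_x$ depend continuously on $x$ in total variation, because the length has finite mean under $Q$. Hence

$$\mathcal X=\{x\in[0,1]^V:\ F(Q-Q_x)\in(1-|Q_x|)\,\mathcal C\}$$

is compact. It contains the all-ones vector. Choose $x\in\mathcal X$ to minimize $|Q_x|$.

We claim that $Q_x(E)<\xi$. Otherwise Lemma 19 gives a good piece $Q_{x,z}$. Obtain $x'$ by lowering $x(z)$ so slightly that the piece at $z$ stays good throughout. We have

$$\frac{\partial Q_x(\omega)}{\partial x(z)}=\frac{n_z(\omega)Q_x(\omega)}{x(z)} .$$

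So $Q_x-Q_{x'}$ is an integral of good pieces, with total weight $|Q_x|-|Q_{x'}|>0$. By convexity of $\mathcal C$ we get $x'\in\mathcal X$, which contradicts the choice of $x$.

Now write $F(Q)=F(Q_x)+F(Q-Q_x)$. On $E$ the first term has norm at most $W\xi=\eta$. Off $E$ it is at most $F(Q)$ entrywise. Thus

$$\|F(Q_x)\|\le\eta+\sum_u\pi(u)\,\mu_u\{g_u>\rho\}.$$

The second term lies in $\mathcal C$. It is therefore within $\eta+3\eta$ of a finite convex combination of matrices of the kind described in Lemma 20.

We sparsify this combination by Maurey's sampling argument. Draw $n=\lceil(W\Lambda^2/\eta)^2\rceil$ matrices from it independently, and average them. The expected error at $(u,y)$ is at most $W\Lambda^2\pi(u)\nu(y)/\sqrt n$. So some such average has total error at most $\eta$. Its rank is at most $3n/\xi=\mathrm{poly}(h,\kappa,R,1/\eta)$. Let $\mathcal V$ be its row space.

The errors are $\eta$ for truncating the length, $\eta$ for $F(Q_x)$ on $E$, and $5\eta$ for the second term. Together with the term off $E$, they give the stated bound. □

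## 7 THE LEARNING ALGORITHMS

Let $0<\zeta\le1/10$ be a parameter. Take $\eta=\zeta/80$ for Theorem 7, and $\eta=1/4$ for Theorem 8.

**Algorithm.** Given a sample and $\beta$, compute the envelope of Section 5 and find the covered nodes. For Theorem 8, list all of them. For Theorem 7, greedily list a maximal set of covered nodes whose distributions have pairwise distances greater than $40\eta$.

This procedure is deterministic and takes polynomial time. Every covered node has a listed node whose distribution is within $\zeta/2$ of its own. By Corollary 18 and Theorem 16, the list has size at most $M$, where

$$\log M=\mathrm{poly}(h,\kappa,1/\zeta,1/\beta)\quad\text{for Theorem 7},\qquad\log M=O(\log(hd\bar l/\beta))\quad\text{for Theorem 8}. \tag{3}$$

Call a center $u$ *heavy* if $K(u)\ge\zeta/(4k)$. The other centers have total weight at most $\zeta/4$. So if every heavy center is within $\zeta/2$ of a list, then $D$ is within $\zeta$ of a mixture of at most $k$ members of that list.

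It remains to choose the mixture. For the efficient version we use a truncated form of greedy likelihood maximization [18].

**Lemma 21** *Let a list $U\subseteq V$ be given, and suppose $\|D-\mu_{K'}\|\le\zeta$ for some $K'$ supported on at most $k$ of its members. From $m=\mathrm{poly}(k/\zeta)\log(|U|/\delta)$ samples, in time $\mathrm{poly}(N,m)$, one can find $\hat K$ with $\mathrm{poly}(k/\zeta)$ centers such that, with probability $1-\delta$,*

$$\|D-\mu_{\hat K}\|=O\big(\sqrt{\zeta\log(k/\zeta)}\big).$$

**Proof.** Apply Lemma 13 to the functions $\mu_v$ for $v\in U$, with $\beta=\zeta/k$. By a union bound over the at most $|U|^{T+1}$ pairs $(S,u)$, with probability $1-\delta/2$ every $u\in U$ satisfies $D\{\mu_u>\max_{v\in S}\mu_v\}\le2\beta$.

Let $r$ be $\sum_{v\in S}\mu_v$ plus the uniform distribution, so that $|r|\le T+1$. Put

$$\tilde\mu_v=\min(\mu_v,r),\qquad q^*=\sum_vK'(v)\tilde\mu_v .$$

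The set on which some center of $K'$ is truncated has $D$-mass at most $2\zeta$, and hence $\mu_{K'}$-mass at most $3\zeta$. Thus $\|D-q^*\|\le4\zeta$.

Let $\tau=\zeta/(T+1)$. On a fresh sample, maximize the average of $\log(\tau+q(y)/r(y))$ over $q$ in the convex hull of the $\tilde\mu_v$. This objective is concave, and its second derivative along any segment of the hull is at most $1/\tau^2$ in absolute value. So $O(1/(\tau^2\zeta))$ Frank–Wolfe steps [6] find a point $\hat q=\sum_v\hat K(v)\tilde\mu_v$ whose value is within $\zeta$ of the maximum. Each step adds at most one center.

The functions $q/r$ form the convex hull of $|U|$ functions with values in $[0,1]$, and $\log(\tau+\cdot)$ is $1/\tau$-Lipschitz there. The standard Rademacher bound [19] shows that, with probability $1-\delta/2$, all the sample averages are within $\zeta$ of their means.

Put $a=q^*+\tau r$ and $b=\hat q+\tau r$. Then $\sum_yD(y)\log(a(y)/b(y))\le3\zeta$. Moreover $\|D-a\|\le5\zeta$, $|\log(a/b)|\le\log(2/\tau)$, and $|b|-|a|\le4\zeta$. Consequently

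$$\sum_y\big(\sqrt a-\sqrt b\big)^2\le\sum_y\Big(a\log\frac ab-a+b\Big)\le7\zeta+5\zeta\log\frac2\tau .$$

By the Cauchy–Schwarz inequality, $\|q^*-\hat q\|=\|a-b\|=O(\sqrt{\zeta\log(k/\zeta)})$. The same bound then holds for $\|D-\hat q\|$. Finally $\mu_{\hat K}\ge\hat q$, so $\|\mu_{\hat K}-\hat q\|=1-|\hat q|\le\|D-\hat q\|$. □

**Proof** (of Theorems 7(b) and 8(b))**.** Let $\zeta$ be a small enough constant multiple of $\epsilon^2/\log(2k/\epsilon)$. Run the listing algorithm on samples from $D$, with $\beta=\eta\zeta/(8k)$.

Apply Theorem 12 to each heavy center, with failure probability $\delta/(2k)$. Since $K(u)\mu_u\le D$, every heavy center $u$ satisfies

$$\mu_u\{g_u>\rho\}\le2\beta\cdot\frac{4k}\zeta=\eta .$$

So every heavy center is covered, and the list meets the hypothesis of Lemma 21. That lemma and (3) give the stated bounds. □

**Proof** (of Theorems 7(a) and 8(a))**.** We guess which samples came from the same center, as in the compression method of Ashtiani *et al.* [2]. Let $\zeta=\epsilon/12$ and $\beta=\eta/2$. Let $m_1$ be the sample size of Theorem 12 for failure probability $1/2$. Then $m_1$ samples from $\mu_u$ give an envelope that covers $u$ with probability at least $1/2$.

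Draw $m_2=O((k/\zeta)\,m_1\log(2k/\delta))$ samples from $D$. With probability $1-\delta/4$, every heavy center generates at least $\lceil\log_2(4k/\delta)\rceil$ disjoint groups of $m_1$ samples. Given this, with probability $1-\delta/4$ every heavy center is covered by the envelope of one of its groups.

Run the listing algorithm on every $m_1$-tuple of the samples, and pool the results. The pooled list has at most $m_2^{m_1}M$ members, and $D$ is within $\zeta$ of a mixture of at most $k$ of them.

Take as candidates all such mixtures whose weights are multiples of $1/\lceil k/\zeta\rceil$. One candidate is within $2\zeta=\epsilon/6$ of $D$. The logarithm of the number of candidates is $O(k(m_1\log m_2+\log M))$. By Fact 4, a further

$$O\Big(\frac{k(m_1\log m_2+\log M)+\log(1/\delta)}{\epsilon^2}\Big)$$

samples select a candidate within $\epsilon$ of $D$, with probability $1-\delta/2$.

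For Theorem 7, both $m_1$ and $\log M$ are $\mathrm{poly}(h,\kappa,1/\epsilon)$. For Theorem 8, $m_1=O(h^2\log^2h)$ and $\log M=O(\log(hd\bar l))$. Substituting these values gives the two bounds. □
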